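# A Short Proof and a Correction for Relativized Simplifiability in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Relativized simplification asks whether a set $A$ of atoms can be removed from an answer set program, and from the context programs over a set $B$ that may be added to it, without changing the projected answer sets. Saribatur and Woltran (2024) state that this is possible exactly when three conditions $\Delta^r$ hold and a criterion $\Omega_{A,B}$ fails. Working in their setting of finite propositional extended programs and $A$-separated contexts, we give a short, self-contained proof of an exact characterization. It yields their sufficiency theorem in full, as well as the necessity of the first $\Delta^r$ condition and of the failure of $\Omega_{A,B}$. The other two $\Delta^r$ conditions are not necessary, so the published equivalence is false in general. We show that it holds for all programs precisely when $A\subseteq B$ or $A\cap B=\emptyset$.

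## 1 Introduction

Removing atoms from a knowledge base is useful only if what remains can still be combined with new information. In Answer Set Programming (ASP), this requirement underlies strong equivalence (Lifschitz, Pearce, and Valverde 2001), its relativized form (Woltran 2004), and forgetting with strong persistence (Knorr and Alferes 2014). Abstraction by omission (Saribatur and Eiter 2018) and strong simplification (Saribatur and Woltran 2023) pursue related aims.

Saribatur and Woltran (2024), henceforth SW, brought these notions under one definition. They ask for a program $Q$ without atoms from $A$ such that

$$AS(P\cup R)_{|\overline A}=AS(Q\cup R_{|\overline A}) \tag{1}$$

for all $A$-separated programs $R$ over $B$. Their main result (Corollary 12; we use the numbering of the arXiv version) reads:

$$\text{such a } Q \text{ exists iff } P \text{ satisfies } \Delta^r \text{ and does not satisfy } \Omega_{A,B}. \tag{$*$}$$

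Their argument treats separately the necessity of $\Delta^r$, the models of $Q$, the role of $\Omega_{A,B}$, and sufficiency. It uses auxiliary atoms and a five-part lemma on separated programs. We replace these steps by one proposition, which places the relativized models of $Q$ between two families of sets read off from $P$. Its proof needs three positive contexts and a direct verification.

The proposition also shows that $(*)$ cannot be proved as printed. The "if" direction is true, and we prove it without restriction. The "only if" direction fails for a program with three rules. Table 1 summarizes the situation.

| Position of $A$ and $B$ | $P$ is simplifiable iff | Status of $(*)$ |
|---|---|---|
| $A\subseteq B$ | $\Delta^r$ holds | true |
| $A\cap B=\emptyset$ | $\Omega_{A,B}$ fails | true |
| any other | the condition of Theorem 3 holds | only "if" is true |

*Table 1: Relativized simplifiability. Theorem 3 covers all three rows.*

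Our tools have precedents. Comparing, by inclusion, the families of sets attached to total models is the idea behind the certificates of Eiter, Tompits, and Woltran (2005), criterion $\Omega$ of Gonçalves, Knorr, and Leite (2016), and the semantics of forks (Aguado et al. 2019). Writing one rule per unwanted SE-interpretation is due to Cabalar and Ferraris (2007). SW also argue by testing with suitable contexts. What we add is the use of two families per model, which accounts for the atoms in $A\cap B$. Later work studies syntactic operators for $A\cap B=\emptyset$ (Berthold 2024) and abstraction by clustering (Saribatur et al. 2024; Knorr, Saribatur, and Gonçalves 2026). We know of no earlier correction of $(*)$.

Our contributions, all in the setting of Section 2, are these: (i) a short proof of an exact characterization of simplifiability for arbitrary $A$ and $B$, with an explicit simplification; (ii) derivations from it of SW's sufficiency theorem, the valid necessity statements, and their description of the simplifications; (iii) the exact range of validity of $(*)$.

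## 2 Background

**Answer Set Programming.** Fix a finite universe $\mathcal U$ of atoms. We write $\overline A=\mathcal U\setminus A$ and use $\subset$ for proper inclusion. A *program* is a set of rules

$$H\leftarrow E,\ \mathit{not}\ F,\ \mathit{not}\ \mathit{not}\ G$$

with $H,E,F,G\subseteq\mathcal U$. The head $H$ is a disjunction, written $\bot$ if empty. A set of atoms used as a program stands for the corresponding facts.

A set $I$ *violates* the rule above if $E\cup G\subseteq I$ and $(H\cup F)\cap I=\emptyset$. We write $I\models P$ if $I$ violates no rule of $P$. The *reduct* $P^Y$ contains $H\leftarrow E$ for each rule of $P$ with $F\cap Y=\emptyset$ and $G\subseteq Y$. Thus $Y\models P$ iff $Y\models P^Y$. The set $AS(P)$ of *answer sets* consists of the $Y\models P$ such that no $X\subset Y$ satisfies $P^Y$. The set $SE(P)$ consists of the pairs $\langle X,Y\rangle$ with $X\subseteq Y$, $Y\models P$ and $X\models P^Y$.

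**Relativized Equivalence.** Following Woltran (2004), $\langle X,Y\rangle\in SE^B(P)$ means that

1. $Y\models P$;
2. no $Y'\subset Y$ with $Y'\cap B=Y\cap B$ satisfies $P^Y$; and
3. either $X=Y$, or $X\subset Y\cap B$ and $X=X'\cap B$ for some $X'\subseteq Y$ with $X'\models P^Y$.

**Simplification.** Fix $A,B\subseteq\mathcal U$ and put $C=A\cap B$. For a family $\mathcal S$ of sets, let $\mathcal S_{|\overline A}=\{S\setminus A\mid S\in\mathcal S\}$. For a program $R$, the projection $R_{|\overline A}$ drops each rule in which $H\cup F$ meets $A$, and erases the atoms of $A$ from $E$ and $G$ in the other rules. In particular, *a rule over $C$ survives projection iff $C$ violates it, and it then becomes $\bot\leftarrow$.*

**Definition 1** (SW). A *context* is an $A$-separated program over $B$, that is, a program $R_1\cup R_2$ with $R_1$ over $B\setminus A$ and $R_2$ over $C$. A program $Q$ over $\overline A$ is an *$A$-simplification of $P$ relative to $B$* if (1) holds for every context $R$. If such a $Q$ exists, $P$ is *$B$-relativized $A$-simplifiable*.

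We usually say just "simplification" and "simplifiable". Condition $\Delta^r$ is the conjunction of the following, which SW denote by $\Delta^r_{s_i}$.

- $\Delta_1$: If $\langle Y,Y\rangle\in SE^B(P)$, then $C\subseteq Y$.
- $\Delta_2$: If $\langle Y,Y\rangle\in SE^B(P)$, $\langle X,Y\rangle\in SE(P)$ and $X\setminus A=Y\setminus A$, then $X=Y$.
- $\Delta_3$: If $\langle X,Y\rangle\in SE^B(P)$, then $\langle X\cup(Y\cap C),Y\rangle\in SE^B(P)$.

For $Z\subseteq\overline A$, let

$$\mathcal R^Z=\big\{\{X\setminus A\mid\langle X,Y\rangle\in SE^B(P)\}\ \big|\ \langle Y,Y\rangle\in SE^B(P),\ Y\setminus A=Z\big\}.$$

Then $P$ satisfies *criterion $\Omega_{A,B}$* if some $\mathcal R^Z$ is non-empty and has no least element under inclusion. In this notation, the *$A$-$B$-SE-models* of SW form the set

$$SE^B_A(P)=\{\langle X,Z\rangle\mid \mathcal R^Z\ne\emptyset,\ X\in\textstyle\bigcap\mathcal R^Z\}.$$

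## 3 Relativized Simplifications Revisited

We first show why $(*)$ needs a correction.

**Example 1.** Let $\mathcal U=A=\{c,p\}$ and $B=\{c\}$, and let $P_1$ be

$$p\leftarrow \mathit{not}\ \mathit{not}\ p.\qquad c\leftarrow p.\qquad \bot\leftarrow \mathit{not}\ c.$$

The empty program is a simplification of $P_1$. Indeed, let $R$ be a context. If $\{c\}\models R$, then $\{c,p\}\in AS(P_1\cup R)$ and $R_{|\overline A}=\emptyset$, so both sides of (1) equal $\{\emptyset\}$. Otherwise $P_1\cup R$ has no model and $R_{|\overline A}=\{\bot\leftarrow\}$, so both sides are empty.

However, $\langle\{c\},\{c\}\rangle\in SE^B(P_1)$ and $\langle\emptyset,\{c\}\rangle\in SE(P_1)$. Hence $P_1$ violates $\Delta_2$.

SW's argument for $\Delta_2$ (their Proposition 4) builds a context that eliminates the offending model and concludes that no answer set remains. But another model with the same projection may survive, as $\{c,p\}$ does here.

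### From $B$-SE-models to slices and projections

It is convenient to group the $B$-SE-models by their second component.

**Definition 2.** For a program $P$ and $Y\subseteq\mathcal U$, let

$$N_P(Y)=\{X\cap B\mid X\subset Y,\ X\models P^Y\},\qquad T(P)=\{Y\mid Y\models P,\ Y\cap B\notin N_P(Y)\}.$$

For $Y\in T(P)$, the members of $N_P(Y)$ are proper subsets of $Y\cap B$. Therefore

$$\langle X,Y\rangle\in SE^B(P)\quad\text{iff}\quad Y\in T(P)\text{ and }X\in\{Y\}\cup N_P(Y). \tag{2}$$

The next lemma is the standard reason for using relativized SE-models (Woltran 2004; Eiter, Fink, and Woltran 2007).

**Lemma 1.** *Let $R$ be a program over $B$. Then $Y\in AS(P\cup R)$ iff $Y\in T(P)$, $Y\models R$, and every member of $N_P(Y)$ violates $R^Y$.*

*Proof.* A set $X$ satisfies $R^Y$ iff $X\cap B$ does. So the last condition says that no $X\subset Y$ satisfies $P^Y\cup R^Y$. If $Y\models R$, then $Y\cap B\models R^Y$, so that condition also forces $Y\cap B\notin N_P(Y)$. ∎

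Answer sets of programs over $\overline A$ are subsets of $\overline A$. For a candidate simplification $Q$, we therefore keep in $T(Q)$ only subsets of $\overline A$.

There are two ways to remove the atoms of $C$ from $N_P(Y)$. We can require them to be true, or we can ignore them.

**Definition 3.** For $Z\subseteq\overline A$, let $T_Z=\{Y\in T(P)\mid Y\setminus A=Z\}$. For $Y\in T_Z$, let

$$\mathit{slice}(Y)=\{V\subseteq B\setminus A\mid V\cup C\in N_P(Y)\},\qquad \mathit{proj}(Y)=N_P(Y)_{|\overline A}.$$

Clearly $\mathit{slice}(Y)\subseteq\mathit{proj}(Y)$. Moreover, each $V\in\mathit{slice}(Y)$ is a proper subset of $Z\cap B$, because $V\cup C\subset Y\cap B$.

**Proposition 2.** *A program $Q$ over $\overline A$ is a simplification of $P$ iff $P$ satisfies $\Delta_1$ and the following hold for all $Z\subseteq\overline A$.*

- *(a) If $Y\in T_Z$, then $Z\in T(Q)$ and $N_Q(Z)\subseteq\mathit{slice}(Y)$.*
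- *(b) If $Z\in T(Q)$, then $\mathit{proj}(Y)\subseteq N_Q(Z)$ for some $Y\in T_Z$.*

*Proof.* We use Lemma 1 throughout.

*Only if.* Suppose that $Y\in T(P)$ and $c\in C\setminus Y$. The context $R=(Y\cap B)\cup\{\bot\leftarrow c\}$ gives $Y\in AS(P\cup R)$, while $R_{|\overline A}$ contains $\bot\leftarrow$. This contradicts (1), so $\Delta_1$ holds.

Fix $Z\subseteq\overline A$. For a family $\mathcal N$ of proper subsets of $Z\cap B$, let

$$R_{\mathcal N}=\{(Z\cap B)\setminus V\leftarrow V\mid V\in\mathcal N\}.$$

This program over $B\setminus A$ is unchanged by reducts and by projection. A set $I$ violates it iff $I\cap Z\cap B\in\mathcal N$. In particular, every superset of $Z$ satisfies it.

For (a), take $\mathcal N=\mathit{slice}(Y)$ and $R=R_{\mathcal N}\cup C$. By $\Delta_1$, $Y\models R$. A member of $N_P(Y)$ either misses an atom of $C$ or equals $V\cup C$ with $V\in\mathcal N$, so it violates $R$. Hence $Y\in AS(P\cup R)$, and (1) gives $Z\in AS(Q\cup R_{\mathcal N})$. Thus $Z\in T(Q)$ and $N_Q(Z)\subseteq\mathcal N$.

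For (b), take $\mathcal N=N_Q(Z)$. Then $Z\in AS(Q\cup R_{\mathcal N})$, so by (1) some $Y\in T_Z$ is an answer set of $P\cup R_{\mathcal N}$. Every $W\in N_P(Y)$ then violates $R_{\mathcal N}$, which means $W\setminus A\in\mathcal N$.

*If.* Let $R=R_1\cup R_2$ be a context. Suppose first that $C\not\models R_2$. Then $R_{|\overline A}$ contains $\bot\leftarrow$, and by $\Delta_1$ no member of $T(P)$ satisfies $R_2$. So both sides of (1) are empty.

Suppose now that $C\models R_2$. Then $R_{|\overline A}=R_1$ and $C\models R_2^C$. For $Y\in T_Z$, condition $\Delta_1$ gives $R^Y=R_1^Z\cup R_2^C$, and it gives $Y\models R$ iff $Z\models R_1$.

Let $Y\in AS(P\cup R)$ and $Z=Y\setminus A$. Then $Z\models R_1$, and $Z\in T(Q)$ by (a). For $V\in N_Q(Z)$, (a) gives $V\cup C\in N_P(Y)$, so $V\cup C$ violates $R^Y$. As it satisfies $R_2^C$, the set $V$ violates $R_1^Z$. Hence $Z\in AS(Q\cup R_1)$.

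Conversely, let $Z\in AS(Q\cup R_1)$ and choose $Y$ by (b). Then $Y\models R$. For $W\in N_P(Y)$, the set $W\setminus A$ lies in $N_Q(Z)$, so it violates $R_1^Z$. Thus $W$ violates $R^Y$, and $Y\in AS(P\cup R)$. ∎

### A criterion for simplifiability

Proposition 2 places $N_Q(Z)$ above one projection and below all slices. It remains to ask whether there is room between these bounds.

**Definition 4.** A set $Y_0\in T_Z$ is a *pivot* of $T_Z$ if $\mathit{proj}(Y_0)\subseteq\mathit{slice}(Y)$ for all $Y\in T_Z$.

**Theorem 3.** *For all $A,B\subseteq\mathcal U$, a program $P$ is $B$-relativized $A$-simplifiable iff it satisfies $\Delta_1$ and every non-empty $T_Z$ has a pivot.*

*Proof.* Let $Q$ be a simplification. Proposition 2 gives $\Delta_1$. If $T_Z\neq\emptyset$, then $Z\in T(Q)$ by (a). The set supplied by (b) is then a pivot, again by (a).

Conversely, choose a pivot $Y_Z$ of each non-empty $T_Z$. Since $\mathit{proj}(Y_Z)=\mathit{slice}(Y_Z)$, this family consists of proper subsets of $Z\cap B$. Put $\mathcal S_Z=\{Z\}\cup\mathit{proj}(Y_Z)$ if $T_Z\ne\emptyset$, and $\mathcal S_Z=\emptyset$ otherwise. Define

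$$Q=\{\,Z\setminus X\leftarrow X,\ \mathit{not}\ (\overline A\setminus Z),\ \mathit{not}\ \mathit{not}\ Z\ \mid\ X\subseteq Z\subseteq\overline A,\ X\notin\mathcal S_Z\,\}.$$

For $Z\subseteq\overline A$, only the rules written for $Z$ contribute to $Q^Z$, and each excludes just its own $X$ among the subsets of $Z$. So the subsets of $Z$ that satisfy $Q^Z$ are exactly the members of $\mathcal S_Z$. Hence $Z\in T(Q)$ iff $T_Z\neq\emptyset$, and in that case $N_Q(Z)=\mathit{proj}(Y_Z)$. Conditions (a) and (b) follow. ∎

This completes the characterization. To recover the results of SW, we translate their conditions. Proofs of the statements marked ⋆ are in the appendix.

**Lemma 4 (⋆).** *Let $P$ satisfy $\Delta_1$. Then $P$ satisfies $\Delta_2$ and $\Delta_3$ iff $\mathit{proj}(Y)=\mathit{slice}(Y)$ for all $Y\in T(P)$.*

So $\Delta^r$ demands this equality for every member of $T_Z$, whereas Theorem 3 demands it only for a pivot.

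**Corollary 5.** *For all $P$, $A$ and $B$:*

1. *If $P$ satisfies $\Delta^r$ and does not satisfy $\Omega_{A,B}$, then $P$ is simplifiable.*
2. *If $P$ is simplifiable, then it satisfies $\Delta_1$ and does not satisfy $\Omega_{A,B}$.*

*Proof.* By (2), $\mathcal R^Z=\{\{Z\}\cup\mathit{proj}(Y)\mid Y\in T_Z\}$.

For item 1, let $T_Z\neq\emptyset$ and let $Y_0$ give the least element of $\mathcal R^Z$. By Lemma 4, projections equal slices, so none of them contains $Z$. Thus $\mathit{proj}(Y_0)\subseteq\mathit{proj}(Y)=\mathit{slice}(Y)$ for all $Y\in T_Z$, and Theorem 3 applies.

For item 2, Theorem 3 gives $\Delta_1$ and the pivots. A pivot yields a least element of $\mathcal R^Z$, because $\mathit{slice}(Y)\subseteq\mathit{proj}(Y)$. ∎

Item 1 is SW's Theorem 11. Item 2 comprises their Proposition 10 and the valid part of their Proposition 4. Their description of the simplifications (Proposition 6) also remains correct.

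**Corollary 6 (⋆).** *Let $P$ be simplifiable. A program $Q$ over $\overline A$ is a simplification of $P$ iff*

$$SE^B_A(P)=\{\langle X,Z\rangle\in SE^{B\setminus A}(Q)\mid Z\subseteq\overline A\}.$$

The next example shows that $\Delta_3$ is not necessary either.

**Example 2** (Ex. 1 ctd). Let $\mathcal U=\{c,d,p\}$, $A=\{c,p\}$ and $B=\{c,d\}$. Let $P_2$ extend $P_1$ by $c\leftarrow d$ and $d\leftarrow c$. Writing sets as strings,

$$SE(P_2)=SE^B(P_2)=\{\langle\emptyset,cd\rangle,\ \langle cd,cd\rangle,\ \langle cdp,cdp\rangle\}.$$

Conditions $\Delta_1$ and $\Delta_2$ hold, but $\Delta_3$ fails since $\langle c,cd\rangle$ is missing. The only non-empty class is $T_{\{d\}}=\{cd,cdp\}$, and $cdp$ is a pivot because $\mathit{proj}(cdp)=\emptyset$. So $P_2$ is simplifiable.

One cannot repair $(*)$ by deleting $\Delta_2$ and $\Delta_3$. For $\mathcal U=A=B=\{c\}$, the program $\{\bot\leftarrow\mathit{not}\ c\}$ satisfies $\Delta_1$ and does not satisfy $\Omega_{A,B}$. Yet its only model has projection $\{\emptyset\}$ and an empty slice, so there is no pivot.

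### The range of the published equivalence

The conditions in $(*)$ do characterize a natural property, which is stronger than simplifiability.

**Corollary 7.** *$P$ satisfies $\Delta^r$ iff it is $B$-relativized $(A\cap B)$-simplifiable. Consequently, $P$ satisfies $\Delta^r$ and does not satisfy $\Omega_{A,B}$ iff it is both $A$-simplifiable and $(A\cap B)$-simplifiable relative to $B$.*

*Proof.* Replacing $A$ by $C$ changes none of $T(P)$, $\Delta_1$, $\mathit{slice}$ and $\mathit{proj}$. Under $\Delta_1$, distinct members of $T(P)$ differ outside $C$. So after the replacement each non-empty class has a single member $Y$, which is a pivot iff $\mathit{proj}(Y)=\mathit{slice}(Y)$. Theorem 3 and Lemma 4 give the first claim, and Corollary 5 then gives the second. ∎

For $A\subseteq B$, simplifiability is thus equivalent to $\Delta^r$. This covers SW's Theorem 7 and the case $B=\mathcal U$ of strong simplification. For $A\cap B=\emptyset$, condition $\Delta_1$ is vacuous and slices equal projections, so $\Delta^r$ always holds. By Corollary 5, simplifiability is then equivalent to the failure of $\Omega_{A,B}$. This covers strong persistence ($B=\overline A$) and faithful abstraction ($B=\emptyset$). There are no further cases.

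**Theorem 8 (⋆).** *For fixed $A,B\subseteq\mathcal U$, the equivalence $(*)$ holds for all programs $P$ iff $A\subseteq B$ or $A\cap B=\emptyset$.*

## 4 Conclusion

We characterized relativized simplifiability of finite propositional programs by $\Delta_1$ and the existence of pivots. The proof compares the models of a candidate simplification with the slices and projections of the given program. It gives SW's sufficiency theorem in full and shows that the converse needs a correction exactly when $B$ contains some, but not all, of the atoms to be removed.

SW also use the necessity of $\Delta^r$ for their theorem on projecting before forgetting and for their complexity bound on deciding simplifiability. We have not re-examined these two results. Doing so on the basis of Theorem 3 is a natural next step.

## A Proofs

*Proof of Lemma 4.* Fix $Y\in T(P)$, so that $C\subseteq Y$. The equality $\mathit{proj}(Y)=\mathit{slice}(Y)$ says that $N_P(Y)$ is closed under $W\mapsto W\cup C$.

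Assume closure. Then $\Delta_3$ holds at $Y$ by (2). If some $X\subset Y$ satisfied $P^Y$ with $X\setminus A=Y\setminus A$, closure would put $(X\cap B)\cup C=Y\cap B$ into $N_P(Y)$. This contradicts $Y\in T(P)$, so $\Delta_2$ holds at $Y$.

Conversely, assume $\Delta_2$ and $\Delta_3$, and let $W=X\cap B$ with $X\subset Y$ and $X\models P^Y$. By $\Delta_3$ and (2), either $W\cup C\in N_P(Y)$ or $W\cup C=Y$. The latter gives $X\setminus A=Y\setminus A$, which $\Delta_2$ excludes. ∎

*Proof of Corollary 6.* By Theorem 3, $\Delta_1$ holds and each non-empty $T_Z$ has a pivot $Y_Z$. We have

$$\mathit{slice}(Y_Z)=\mathit{proj}(Y_Z)\subseteq\mathit{slice}(Y)\subseteq\mathit{proj}(Y)\qquad\text{for all } Y\in T_Z.$$

Hence (a) and (b) of Proposition 2 hold for $Q$ iff

$$T(Q)=\{Z\mid T_Z\neq\emptyset\}\quad\text{and}\quad N_Q(Z)=\mathit{proj}(Y_Z)\text{ for all }Z\in T(Q). \tag{3}$$

The same chain shows that $SE^B_A(P)$ consists of the pairs $\langle X,Z\rangle$ with $T_Z\ne\emptyset$ and $X\in\{Z\}\cup\mathit{proj}(Y_Z)$.

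For $Z\subseteq\overline A$, relativizing to $B$ and to $B\setminus A$ is the same. By (2), the right-hand side in the corollary therefore consists of the pairs with $Z\in T(Q)$ and $X\in\{Z\}\cup N_Q(Z)$. Both $\mathit{proj}(Y_Z)$ and, for $Z\in T(Q)$, the family $N_Q(Z)$ contain only proper subsets of $Z$. So the two sets of pairs agree iff (3) holds. ∎

*Proof of Theorem 8.* If $A\subseteq B$, then $A\cap B=A$ and $(*)$ is the second claim of Corollary 7. If $A\cap B=\emptyset$, then $\Delta^r$ always holds by Lemma 4, and $(*)$ follows from Corollary 5.

Otherwise, pick $c\in C$ and $p\in A\setminus B$. Let $P$ consist of the three rules of $P_1$ and the facts $C\setminus\{c\}$. Its models are the supersets of $C$, so $\Delta_1$ holds. For a model $Y$, the reduct $P^Y$ consists of the facts $C\setminus\{c\}$, the rule $c\leftarrow p$, and, if $p\in Y$, the fact $p$. Hence a model $Y$ lies in $T(P)$ iff $Y\subseteq B\cup\{p\}$. The non-empty classes are therefore

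$$T_Z=\{Z\cup C,\ Z\cup C\cup\{p\}\},\qquad Z\subseteq B\setminus A.$$

For either member $Y$ and any $V\subset Z$, the set $V\cup(Y\setminus Z)$ satisfies $P^Y$. So both slices equal the family of all proper subsets of $Z$. For $Y_0=Z\cup C\cup\{p\}$, every model of $P^{Y_0}$ contains $C$, so $\mathit{proj}(Y_0)=\mathit{slice}(Y_0)$. Thus $Y_0$ is a pivot, and $P$ is simplifiable by Theorem 3.

On the other hand, $C\in T(P)$ and $\langle C\setminus\{c\},C\rangle\in SE(P)$. So $P$ violates $\Delta_2$, and $(*)$ fails. ∎
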